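# Bounded-input asymptotic dynamic surface control of second-order systems – A sharp decay exponent for vanishing smoothing and σ-modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic dynamic surface controllers smooth their sign terms and scale their leakage with an integrable function $\varepsilon(t)$. We ask how fast this function may vanish in the controller of Golestani et al. (2026). For $\varepsilon=\varepsilon_0(1+t)^{-p}$ and a class of second-order plants, the critical exponent is $p=5/2$. If $1<p\le5/2$ and the unmatched disturbance has regularly recurring nondegenerate peaks, every sufficiently large initial filter gain gives bounded signals and asymptotic regulation. If $p>5/2$, or if $\varepsilon$ is exponential, a sinusoid switched on at a late time makes the input of a double integrator unbounded. This happens for an interval of initial bound estimates and for every sufficiently large initial filter gain. If the sinusoid may pause, it happens for every nonincreasing integrable $\varepsilon$ with bounded logarithmic derivative. For a family of smoothed signs with tail order $q$, the critical exponent is $2+1/q$.

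## 1. Introduction

Backstepping handles unmatched uncertainties at the price of differentiating the virtual controls. Dynamic surface control (DSC), due to Swaroop et al. (2000), replaces differentiation by filtering. Its guiding principle is that, for given initial data, a sufficiently fast filter keeps the closed loop bounded and the error small.

To drive the error to zero, many designs multiply an adaptive estimate of the uncertainty bound by a smoothed sign whose boundary layer $\varepsilon(t)$ shrinks. For matched uncertainties, this idea goes back to Corless & Leitmann (1983). It has been used in backstepping (Wang & Lin 2015), in DSC filters (Liu 2018), and in command filtering (Li 2022).

Recently, Golestani et al. (2026) combined it with a performance barrier and a vanishing version of the σ-modification of Ioannou & Kokotović (1984). Their Theorem 1 asserts bounded signals and asymptotic convergence with no limit on how fast $\varepsilon$ decays. Their Lyapunov computation needs a constant that bounds the derivative of the virtual control for all time, and their filter estimates this constant adaptively. However, the virtual control has slope of order $1/\varepsilon(t)$, so bounded states do not imply that the constant exists.

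Other approaches do not settle this point. Integral gain laws have been studied in adaptive sliding mode control (Plestan et al. 2010, Zhu & Khayati 2016), where the switching term acts directly and no filter has to follow it. Asymptotic tracking with prescribed performance is available for relative degree one (Lee & Trenn 2019) and for matched high-order systems (Gkesoulis et al. 2026). Deadzone adaptation treats unmatched disturbances with an assignable residual error (Karafyllis et al. 2026). To our knowledge, no threshold on the decay of $\varepsilon$ has been established for these adaptive filters.

This paper determines the threshold for second-order plants. The main contributions are as follows.

1. Up to the exponent $2+1/q$, where $q=2$ for the usual square-root smoothing, a sufficiently large initial filter gain gives bounded signals for disturbances with regularly recurring nondegenerate peaks. The initial bound estimate may be any positive number. At the critical exponent, the output is $O(t^{-3/2})$.
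2. Beyond this exponent, a late sinusoid and a suitable initial bound estimate make the input unbounded for every sufficiently large initial filter gain. A sinusoid with pauses does the same for every $\varepsilon$ satisfying Assumption 2 below. Hence Theorem 1 of Golestani et al. (2026) does not hold as stated, even for smooth data.
3. For a moving reference, we exhibit a separate obstruction that applies to integrator chains of every order $n\ge2$ and to every tuning.

Section 2 formulates the problem and Section 3 contains the results. Section 4 gives examples, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 System dynamics

Consider the plant
$$\dot x_1=g_1(t)\big(x_2+\theta(t)+f(t,x_1)\big),\qquad \dot x_2=g_2(t)u. \tag{1}$$
Its output $x:=x_1$ must remain in the funnel $|x|<\rho(t)$.

**Assumption 1.** The $g_i$ are continuous and bounded, with $g_i\ge1$. The disturbance $\theta$ is bounded and Lipschitz. The function $f$ is Lipschitz on $[0,\infty)\times[-\rho(0),\rho(0)]$, with $f(t,0)=0$.

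**Definition 1.** The disturbance is *regular* if there are $D>0$ and times $\tau_1<\tau_2<\cdots$, whose gaps lie between two positive constants, such that
$$D-|\theta(t)|\asymp d(t)^2\quad(t\ge\tau_1),\qquad d(t):=\min_j|t-\tau_j|.$$
Here $\asymp$ means that each side is at most a constant multiple of the other.

**Remark 1.** An eventually periodic $C^2$ signal is regular if the maxima of $|\theta|$ over a period are nondegenerate. In particular, sinusoids are regular.

### 2.2 Controller

For $q\ge1$, let $S(s)=s/(1+|s|^q)^{1/q}$. This function is odd, and for $s>0$,
$$S'(s)\asymp(1+s)^{-q-1},\quad sS'(s)\le S(s),\quad 1-S(s)\le s^{-q},\quad sS(s)\ge s-1. \tag{2}$$
Put $w=x/(\rho^2-x^2)$ and $N_1=(1+x^2/(16\rho^2))^{1/2}$. The virtual control is $\alpha_1=-A$, where
$$A=\beta_1S(w\beta_1/\varepsilon),\qquad \beta_1=bx+k\varphi_1,\qquad \varphi_1=N_1S(wN_1/\varepsilon). \tag{3}$$
The filter has state $r$ and error $\omega=r+A$, with
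$$\dot r=-a\omega-\gamma S(\gamma\omega/\varepsilon),\qquad \omega(0)=0. \tag{4}$$
With $z=x_2-r$ and $N_2=(1+w^2+z^2/16)^{1/2}$, the input is
$$u=-\beta_2S(z\beta_2/\varepsilon),\qquad \beta_2=b_2z-\dot r+k_2\varphi_2,\qquad \varphi_2=N_2S(zN_2/\varepsilon). \tag{5}$$
The estimates have positive initial values and obey
$$\dot k=\iota_1(w\varphi_1-2\sigma_2k),\quad \dot k_2=\iota_2(z\varphi_2-2\sigma_2k_2),\quad \dot\gamma=\iota_3(|\omega|-2\sigma_2\gamma). \tag{6}$$
The coefficients are
$$a=\varsigma_\omega\sigma_1+\frac{\rho}{\rho^2-x^2},\qquad b=\varsigma_1\sigma_1+\frac1{4\rho^2}-\frac{\dot\rho}{\rho},\qquad b_2=\varsigma_2\sigma_1+\frac14,$$
and all the gains $\varsigma$ and $\iota$ are arbitrary positive constants.

**Assumption 2.** The function $\varepsilon>0$ is $C^1$ and integrable, with $-\Lambda\varepsilon\le\dot\varepsilon\le0$ for some $\Lambda$. The functions $\rho$ and $\sigma_1$ are positive, $C^1$, and constant for $t\ge T$, and $\dot\rho\le0$ is Lipschitz. The leakage is $\sigma_2=\sigma_1$ for $t<T$, and $\sigma_2=\sigma_1(T)\varepsilon(t-T)$ afterwards.

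**Remark 2.** For $q=2$, (3)–(6) is the controller of Golestani et al. (2026) with $n=2$, $y_d=0$, $\underline g_i=1$, $\phi_i=1$, and no unmodeled dynamics. In their notation, $(r,k,k_2,\gamma)=(\alpha_1^c,\hat\vartheta_1,\hat\vartheta_2,\hat\gamma_1)$.

Under Assumption 2, values of $\varepsilon$ a bounded time apart are comparable, and $\sigma_2=O(\varepsilon)$. Each estimate in (6), multiplied by $\exp(2\iota_i\int_0^t\sigma_2)$, is nondecreasing. It therefore stays above a fixed fraction of its initial value. In particular,
$$k(t)\ge k_*:=k(0)\exp\Big(-2\iota_1\int_0^\infty\sigma_2\Big). \tag{7}$$

### 2.3 Control Objective

We say that *fast filtering succeeds* if the following holds for every plant (1) with a regular disturbance, every initial state with $|x(0)|<\rho(0)$, and all $k(0),k_2(0)>0$. For every sufficiently large $\gamma(0)$,

1. the output stays in the funnel and tends to zero, and
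2. all closed-loop signals, including $u$, are bounded.

The objective is to decide for which $\varepsilon$ this is true. The answer involves
$$p_*=2+1/q,\qquad \mu(t)=\varepsilon(t)^{1/p_*},\qquad\text{so that}\quad(\varepsilon/\mu^2)^q=\mu. \tag{8}$$

## 3. Main results

Assumptions 1 and 2 are in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line but **never depend on $\gamma(0)$**. Differential inequalities hold almost everywhere, and $y_+=\max(y,0)$.

### 3.1 The inner loop and the virtual control

**Lemma 1.** As long as the solution exists, $|z|\le C\varepsilon$, with $C$ independent of $\theta$.

**Proof.** By (2), $zu\le\min(0,\varepsilon-z\beta_2)$ and $z\varphi_2\ge(|z|-\varepsilon)_+$. Since $g_2\ge1$ and $k_2\ge c_0>0$,
$$z\dot z\le\varepsilon-c_0(|z|-\varepsilon)_+ .$$
Thus $z$ is bounded. Moreover, $\frac{d}{dt}|z|\le-c_0/2$ whenever $|z|\ge Z\varepsilon$, where $Z=2(1+c_0)/c_0$. Since $\dot\varepsilon\to0$, we have $|z|\le Z\varepsilon$ after a fixed time. Before that time, $\varepsilon$ is bounded below. ∎

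For $t\ge T$, $A$ is a $C^1$ function of $(x,k,\varepsilon)$ that is odd in $x$. Subscripts denote its partial derivatives.

**Lemma 2.** Let $|x|/\rho$ be bounded away from $1$, and let $k$ range over a compact subset of $(0,\infty)$. Then
$$c|x|-C\varepsilon\le\dot k\le C|x|. \tag{9}$$
For $t\ge T$, we also have
$$A_x\asymp H(x):=\begin{cases}x^2/\varepsilon^3,&|x|\le\varepsilon,\\ 1+\varepsilon^q/|x|^{q+1},&|x|>\varepsilon,\end{cases} \tag{10}$$
$$k+bx-C(\varepsilon/x)^q\le A\le k+Cx\qquad(x>0), \tag{11}$$
$$|A|\asymp\min(1,|x|/\varepsilon)^3,\qquad |A_k|\le C|A|,\qquad|\varepsilon A_\varepsilon|\le C|x|A_x\le C|A|. \tag{12}$$

**Proof.** Inequality (9) follows from $|w|-\varepsilon\le w\varphi_1\le N_1|w|$.

For $x>0$, put $s=x/\varepsilon$, $\underline s=\min(1,s)$, $\ell=(1+s)^{-q-1}$, $Q_1=wN_1/\varepsilon$ and $Q_2=w\beta_1/\varepsilon$. Then $Q_1\asymp s$, $\beta_1\asymp\underline s$ and $Q_2\asymp s\underline s$. By (2),
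$$S'(Q_i)\asymp\ell,\qquad \partial_x\beta_1\asymp1+\ell/\varepsilon,\qquad \Sigma:=S(Q_2)+Q_2S'(Q_2)\asymp S(Q_2)\asymp\underline s^2 .$$
Differentiation gives $A_k=\varphi_1\Sigma$ and
$$A_x=\Sigma\,\partial_x\beta_1+\beta_1^2S'(Q_2)w_x/\varepsilon\asymp\underline s^2(1+\ell/\varepsilon),$$
$$-\varepsilon A_\varepsilon=kN_1Q_1S'(Q_1)\Sigma+\beta_1Q_2S'(Q_2)\asymp\underline s^2s\ell .$$
These relations prove (10) and (12).

The upper bound in (11) follows from $A\le bx+kN_1$. For $s\ge1$, the lower bound follows from $A\ge(k+bx)S(Q_1)S(Q_2)$ and (2). For $s<1$, it follows from $A\ge0$. ∎

### 3.2 Bounded signals up to the critical exponent

**Theorem 1.** Suppose that $\theta$ is regular and $\varepsilon^{-1/p_*}$ is Lipschitz. Fix an initial state with $|x(0)|<\rho(0)$, and fix $k(0),k_2(0)>0$. For every sufficiently large $\gamma(0)$, the following hold.

1. The solution is global, and all signals, including $u$ and $\dot\alpha_1$, are bounded.
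2. $\sup_t|x|/\rho<1$.
3. $|\omega|+|z|\le C\varepsilon$ and $|x|\le C\mu^{3/2}$.

**Proof.** Let $[0,t^*)$ be the largest interval on which the solution exists and $|\omega|<\varepsilon$. All estimates are made on this interval, with constants independent of $t^*$. "Late" means after a time that is independent of $t^*$ and $\gamma(0)$. With $h=A-\theta-f$, Lemma 1 gives
$$\dot x=g_1(-h+\omega+z)=g_1\big(-h+O(\varepsilon)\big).$$

**Step 1: Boundedness of $x$ and $k$.** We use the standard barrier argument. The function $L=-\frac12\log(1-x^2/\rho^2)$ satisfies $\dot L=w(\dot x-x\dot\rho/\rho)$. By (2), $wA\ge(kw\varphi_1-\varepsilon)_+$ and $|w|\le w\varphi_1+\varepsilon$. Hence $\dot L\le(K_0-k)w\varphi_1+C\varepsilon$ for some constant $K_0$, and
$$\frac{d}{dt}\Big(L+\frac{(k-K_0)^2}{2\iota_1}\Big)\le C\varepsilon-2\sigma_2k(k-K_0)\le C\varepsilon .$$
Thus $k\le C$ and $|x|/\rho\le1-c$. Lemma 2 applies, and (9) gives $\int|x|\,dt\le C$.

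The derivative $\dot A$ is bounded on $[0,T]$. For $t\ge T$, put $P=A_x|h|$. From $A_x\le C/\varepsilon$ and (12), we get $\dot A=-g_1A_xh+O(1)$. Therefore
$$|\dot A|\le C(1+P),\qquad \frac{d}{dt}|h|\le B-P \tag{13}$$
for a constant $B$, which we take larger than $\sup|h|$. Steps 2–5 bound $P$.

**Step 2: The deficit satisfies $D-k\le C\mu$.** Let $\delta_j=D-k(\tau_j)$ and $\mu_j=\mu(\tau_j)$. Suppose that $\tau_j$ is late and $\delta_j>K\mu_j$, where $K$ is large. By symmetry, assume $\theta(\tau_j)=D$.

For a small constant $c_0$, the interval $I=[\tau_j-c_0\sqrt{\delta_j},\tau_j]$ lies in $[\tau_{j-1},\tau_j]$, and $\theta\ge D-\delta_j/4$ on $I$. By (9) and (11), $\dot x\ge\delta_j/2-C|x|$ on $I$. For $t$ in the first half of $I$, this yields
$$|x(t)|+|x(t+|I|/2)|\ge\delta_j|I|/4-C\int_I|x| .$$
Integrating over that half gives $\int_I|x|\ge c\delta_j^2$. Then (9) implies
$$\delta_j+c\delta_j^2\le\delta_{j-1}+C\mu_j^2 .$$

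Since $1/\mu$ is Lipschitz, $\mu_{j-1}\le\mu_j+C\mu_j^2$. If $\delta_{j-1}\le K\mu_{j-1}$, we would obtain $cK^2\le CK+C$, which is false for large $K$. Enlarge $K$ to cover the first late peak. Induction gives $\delta_j\le K\mu_j$ at all late peaks, and (9) extends the bound to the times between them.

**Step 3: Excursions beyond $|x|=\mu^2$.** Let $y=(|x|-\mu^2)_+$. An *excursion* is a maximal interval on which $y>0$. At late times in an excursion, (8), (11) and Step 2 give
$$\dot y\le g_1\big(\operatorname{sgn}(x)\theta-k\big)+C(\mu+y)\le-c\,d(t)^2+C(\mu+y). \tag{14}$$
If $y>0$ on $(t',t]$ and $t-t'\le1$, Gronwall's inequality yields
$$y(t)\le Cy(t')+C\mu(t)\,(t-t')-c(t-t')^3 .$$
Since $\int|x|\le C$, within a fixed time there is a late $t'$ at which $y$ is so small that it must vanish somewhere in $[t',t'+1]$. Every subsequent excursion starts from $y=0$. It therefore lasts at most $C\sqrt\mu$, and $|x|\le C\mu^{3/2}$.

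At the start of such an excursion, (14) forces $\operatorname{sgn}(x)\theta\ge k-C\mu$. By Step 2 and $|\theta|\le D$, both $k$ and $\operatorname{sgn}(x)\theta$ equal $D+O(\mu)$ there. Hence $d(t)\le C\sqrt\mu$ throughout the excursion, and both equalities persist by Definition 1 and (9). It follows from (11) that $|h|\le C\mu$ on the excursion.

**Step 4: The bound $|h|\le C\mu$ holds at all late times.** Fix a late $t_1$. Put $h_1=|h(t_1)|$ and $J=[t_1-h_1/(2B),t_1]$. By (13),
$$|h(t)|\ge h_1/2+G(t)\quad(t\in J),\qquad G(t):=\int_t^{t_1}P . \tag{15}$$
We may assume that $h_1/\varepsilon(t_1)$ is large. Then, on $J$, the output is monotone, $|\dot x|\asymp|h|$, and $x$ travels at least $h_1^2/(8B)$.

If $J$ meets an excursion, Step 3 gives $h_1\le C\mu$. Otherwise $|x|\le\mu^2$ on $J$, so $h_1^2\le C\mu^2$.

**Step 5: Boundedness of $P$.** Suppose that $P$ first reaches a large value $R$ at time $t_1$. Since $A_x\le C/\varepsilon$, the time $t_1$ is late and $h_1\ge cR\varepsilon$. The description of $J$ in Step 4 therefore applies. Evaluate $\varepsilon$, $\mu$ and $H$ at $t_1$, and put
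$$\xi_1=x(t_1),\qquad H_1=H(\xi_1)\asymp R/h_1,\qquad l=\min\{h_1^2/(8B),\ \max(|\xi_1|,\varepsilon)\}.$$
Choose $t_2\in J$ with $|x(t_2)-\xi_1|=l$. By (15),
$$\tfrac12G(t_2)^2=\int_{t_2}^{t_1}PG\le R\int_{t_2}^{t_1}|h|\le CRl .$$
On the other hand,
$$G(t_2)\ge c\,\Big|\int_{x(t_2)}^{\xi_1}H(\xi)\,d\xi\Big|\ge c\,lH_1 .$$
If $|\xi_1|>\varepsilon$, the last inequality holds because $H\asymp H_1$ on the half of the interval adjacent to $\xi_1$. If $|\xi_1|\le\varepsilon$, it holds because $H\asymp\xi^2/\varepsilon^3$ on $[-2\varepsilon,2\varepsilon]$.

Together these bounds give $lH_1\le Ch_1$, and hence $R\le Ch_1^2/l$. There are three cases.

*Case 1:* $l=h_1^2/(8B)$. Then $R\le C$.

*Case 2:* $l=|\xi_1|>\varepsilon$. Then $(\varepsilon/l)^q\le lH_1\le C\mu$. By (8), $l\ge c\mu^2$, so again $R\le C$.

*Case 3:* $l=\varepsilon\ge|\xi_1|$. The integral of $H$ above is then at least $c$. Thus $c\le G(t_2)\le|h(t_2)|\le C\mu$, which is impossible at late times.

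**Step 6: The filter.** We have shown that $|\dot A|\le R_*$, with $R_*$ independent of $\gamma(0)$ and $t^*$. If $\gamma(0)$ is large and $|\omega|\ge\varepsilon/2$, then (4) gives
$$\frac{d}{dt}|\omega|\le R_*-\gamma S(\gamma/2)<-\Lambda\varepsilon(0).$$
Hence $|\omega|\le\varepsilon/2$ throughout. The driving terms of $\gamma$ and $k_2$ are $O(\varepsilon)$, so both estimates are bounded. It follows that $r$, $\dot r$, $x_2$ and $u$ are bounded, and that $t^*=\infty$. ∎

**Remark 3.** If $k_*>\sup|\theta+f|$, the theorem needs neither regularity of $\theta$ nor the Lipschitz condition on $\varepsilon^{-1/p_*}$. Indeed, $\dot y\le-c$ on late excursions, so $y$ vanishes after a fixed time, and Steps 4–6 are unchanged. The threshold thus matters only when the bound estimate may have to grow.

### 3.3 Unbounded input beyond the critical exponent

In this subsection, the plant is the double integrator
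$$\dot x_1=x_2+D\sin\psi(t),\qquad\dot x_2=u,\qquad x_1(0)=x_2(0)=0. \tag{16}$$
A *phase* is a smooth function $\psi$ with the following properties:

- $\psi=0$ on $[0,t_0]$ for some $t_0\ge T$, and $\psi\to\infty$;
- $0\le\dot\psi\le1$ and $|\ddot\psi|\le4$;
- $\dot\psi=1$ whenever $|\sin\psi|\ge1/2$.

Thus $\theta=D\sin\psi$ is a sinusoid that may pause away from its peaks. Let $\tau_0=t_0$, and define $\tau_j$ by $\psi(\tau_j)=(j-\frac12)\pi$ for $j\ge1$. Then $\theta$ is monotone on each interval $[\tau_{j-1},\tau_j]$.

With $v=r+\theta$ and $h=A-\theta$, the loop becomes
$$\dot x=v+z,\qquad \dot v=-a\omega-\gamma S(\gamma\omega/\varepsilon)+\dot\theta,\qquad\omega=v+h. \tag{17}$$
The next lemma follows it through one peak, without assuming that $\omega$ is small.

**Lemma 3.** Fix $D>0$ and $k_2(0)>0$. There are positive constants $\bar\delta,\chi,\gamma_*,c_1,C_1$, independent of $\psi$ and $j$, with the following property. Let $\gamma(0)\ge\gamma_*$, $t_a\in[\tau_{j-1},\tau_j-1]$, and $\delta:=D-k(t_a)\in(0,\bar\delta]$. Suppose that at time $t_a$,
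$$|x|\le\delta^2,\qquad|v|\le10\delta,\qquad D-|\theta|\ge2\delta,\qquad r\,\theta(\tau_j)\ge0, \tag{18}$$
and that
$$\mu(t_a)^2+\int_{t_a}^{\tau_j+1}\varepsilon\le\chi\delta^2 . \tag{19}$$
Then the solution exists up to a time $t_b\in(\tau_j,\tau_j+1)$ such that
$$c_1\delta^2\le k(t_b)-k(t_a)\le C_1\delta^2,\qquad\max_{[t_a,t_b]}|x|\asymp\delta^{3/2}, \tag{20}$$
$$\pm x(t_b)=\mu(\tau_j)^2,\qquad-9\delta\le\pm v(t_b)\le-\delta,\qquad \pm r(t_b)=-D+O(\delta), \tag{21}$$
where $\pm$ is the sign of $\theta(\tau_j)$. Moreover, $D-k\asymp\delta$ on $[t_a,t_b]$, and (18) holds at $t_b$ with $j+1$ and $D-k(t_b)$ in place of $j$ and $\delta$.

**Proof.** By symmetry, let $\theta(\tau_j)=D$. In this proof, $o(1)$ denotes a quantity that can be made uniformly small by decreasing $\bar\delta$ and $\chi$. Put
$$\kappa=(2\delta/D)^{1/2},\qquad t_c=\tau_j-3\kappa/2.$$
We work before time $\tau_j+3\kappa$, for as long as
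$$|x|\le\delta^{5/4},\qquad|k-k(t_a)|\le\delta^{5/4}, \tag{22}$$
and show that these inequalities remain strict until $t_b$.

The derivative $\dot r$ has the sign of $-(r+A)$, and $r(t_a)\ge0$. Hence (11) gives
$$-k-C\delta^{5/4}\le r\le C. \tag{23}$$
Thus $v$ and $\omega$ are bounded, there is no finite escape, and
$$-C/\gamma^2\le\frac{d}{dt}(1/\gamma)\le C\varepsilon/\gamma. \tag{24}$$

**Step 1: An energy estimate on $[t_a,t_c]$.** On this interval, $m:=D-|\theta|\ge2\delta$ by monotonicity of $\theta$, and so $k-|\theta|\ge m/3$. Let $\lambda=\frac12\min(b,\varsigma_\omega\sigma_1)$. Let $\operatorname{sat}$ be an odd, nondecreasing $C^1$ function that equals $\operatorname{sgn}$ outside $[-1,1]$. Define
$$h(\xi,t)=A(\xi,k,\varepsilon)-\theta,\qquad\tilde h=h-\lambda\xi,\qquad\Psi=\operatorname{sat}(\tilde h/\varepsilon).$$
We use an energy of the classical Lur'e type,
$$E=\int_0^x\Psi\,d\xi+\frac1\gamma\Big[\frac{v^2}{2}+\lambda xv+\int_0^x\big(a(\xi)h-\dot\theta\big)d\xi\Big].$$

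Take $X=C_2\varepsilon m^{-1/q}$ with $C_2$ large. By (8) and (19), $\varepsilon\le X=o(\delta^2)$. For $|\xi|\ge X$, (11) gives $\operatorname{sgn}(\xi)\tilde h\ge m/4>\varepsilon$, so $\Psi=\operatorname{sgn}\xi$. Consequently, if $\gamma_*$ is large,
$$x\Psi(x,t)\ge|x|-2X,\qquad \tfrac12|x|-2X\le E-\frac{v^2}{2\gamma}\le2|x|. \tag{25}$$

Write $S_\omega=S(\gamma\omega/\varepsilon)$. The derivative $h_t$ is bounded by (12). Using (17), (24) and Lemma 1, we find
$$\dot E\le-\frac{\lambda v^2}{\gamma}-(v+\lambda x)(S_\omega-\Psi)-\lambda x\Psi+\int_0^x\Psi_t\,d\xi+\frac{C|x|}{\gamma}+C\varepsilon .$$
Here $v+\lambda x=\omega-\tilde h$. Also $\omega S_\omega\ge|\omega|-\varepsilon$ and $\tilde h\Psi\ge|\tilde h|-\varepsilon$. Expanding the product shows that
$$(v+\lambda x)(S_\omega-\Psi)\ge-2\varepsilon.$$

It remains to estimate $\Psi_t$. It vanishes outside the set $\mathcal Z=\{\xi:|\tilde h|\le\varepsilon\}\subset[-X,X]$. On $\mathcal Z$, (9) and (12) give
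$$\varepsilon|\Psi_t|\le C\big(|\dot\theta|+|A||x|+|\xi|A_x+\varepsilon\big),$$
where $A$ and $A_x$ are evaluated at $\xi$. We split $\mathcal Z$ into two parts.

*Outer part, $\varepsilon<|\xi|\le X$.* Here $A_x\ge cm/X\ge2\lambda$, so $\tilde h_\xi\ge A_x/2$. The integral of $A_x$ over this part is therefore at most $8\varepsilon$, and its measure is at most $C\varepsilon X/m$. Its contribution to $\int|\Psi_t|\,d\xi$ is at most
$$CX+C(|\dot\theta|+|x|+\varepsilon)X/m.$$

*Inner part, $|\xi|\le\varepsilon$.* Here $|A-\theta|\le C\varepsilon$ and $A_x\asymp|A|^{2/3}/\varepsilon$. Changing variables from $\xi$ to $A$ bounds the measure by $C\varepsilon^2(|\theta|+\varepsilon)^{-2/3}$. Since $|\xi|A_x\le C|A|$, the contribution is at most
$$C\varepsilon+C\varepsilon|\dot\theta|(|\theta|+\varepsilon)^{-2/3}.$$

As $X/m=o(1)$ and $\gamma$ is large, we arrive at
$$\dot E\le-c|x|+CF,\qquad F=X+|\dot\theta|X/m+\varepsilon|\dot\theta|(|\theta|+\varepsilon)^{-2/3}.$$
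The disturbance is monotone, and the time spent with $m\le D/2$ is at most $2\pi/3$. Hence
$$\int_{t_a}^{t_c}F\le C\int_{t_a}^{t_c}\varepsilon+C\varepsilon(t_a)\delta^{-1/q}=o(\delta^2).$$
Since $E(t_a)\le C\delta^2$, (25) yields
$$|x|+\frac{v^2}{\gamma}+\int_{t_a}^t|x|\le C\delta^2\qquad(t_a\le t\le t_c). \tag{26}$$

**Step 2: Passage through the peak.** Put $s=(t-\tau_j)/\kappa\in[-\frac32,3]$ and $\bar\mu=\mu(\tau_j)$. Then $\theta-k=\delta(1-s^2+o(1))$.

Let $\zeta=r+k-C_3\bar\mu$. By (11), $C_3$ can be chosen so that $\omega\ge\zeta+\varepsilon$ whenever $x\ge\bar\mu^2$. For large $\gamma_*$, (4) then gives
$$\dot\zeta\le2\gamma\ \text{ always},\qquad\dot\zeta\le-\gamma/2\ \text{ if }x\ge\bar\mu^2\text{ and }\zeta>0. \tag{27}$$
By (23), $\zeta\ge-o(\delta)$. Thus both $v$ and $\dot x$ equal $\zeta_++\delta(1-s^2+o(1))$. Define
$$Y_-=x-\frac{\zeta_+^2}{4\gamma},\qquad Y_+=x+\frac{\zeta_+^2}{\gamma}=5x-4Y_- .$$
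Both are $o(\delta\kappa)$ at $t_c$, by (26). From (24) and (27),
$$\dot Y_-\ge\delta(1-s^2-o(1))\ \text{ always},\qquad\dot Y_+\le\delta(1-s^2+o(1))\ \text{ if }x\ge\bar\mu^2 .$$

Let $\Gamma(s)=s-s^3/3+3/8$, the primitive of $1-s^2$ that vanishes at $-3/2$. Then
$$x\ge Y_-\ge\delta\kappa(\Gamma(s)-o(1)).$$
We have $\Gamma\ge-7/24$ on $[-\frac32,0]$ and $\Gamma\ge3/8$ on $[0,\frac32]$. In particular, $x\ge\delta\kappa/3$ for $0\le s\le\frac32$.

Let $t_b$ be the first time after $\tau_j$ at which $x=\bar\mu^2$. Consider a maximal interval between $t_c$ and $t_b$ on which $x>\bar\mu^2$. It starts at some $s'<0$, where $x=o(\delta\kappa)$, and hence $Y_+\le\delta\kappa(-4\Gamma(s')+o(1))$. Throughout the interval,
$$x\le Y_+\le\delta\kappa\big(\Gamma(s)-5\Gamma(s')+o(1)\big)\le\delta\kappa\big(\Gamma(s)+\tfrac32\big).$$
Now $\Gamma\le25/24$ on $[-\frac32,3]$ and $\Gamma(3)=-45/8$. Therefore $t_b$ exists and corresponds to some $s_b\in(\frac32,3)$. Also, $|x|\le3\delta\kappa$ on $[t_c,t_b]$.

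Together with (26), these bounds give $\int_{t_a}^{t_b}|x|\asymp\delta^2$. By (9) and (19), they imply $|k-k(t_a)|\le C\delta^2$ and (20). Both inequalities in (22) thus remain strict.

Finally, $\zeta_+\le(3\gamma\delta\kappa)^{1/2}$ at $s=0$. By (27), $\zeta_+$ vanishes within time $2(3\delta\kappa/\gamma)^{1/2}=o(\kappa)$ and stays zero until $t_b$. Hence
$$v(t_b)=\delta(1-s_b^2+o(1)),\qquad D-\theta(t_b)=\delta(s_b^2+o(1)).$$
This proves (21). Since $D-k(t_b)=\delta(1-o(1))$, it also proves (18) at $t_b$. ∎

**Theorem 2.** Consider (16) with any $D>0$ and $k_2(0)>0$. There are $\bar\delta,\gamma_*>0$ with the following property. Let $k(0)$ be such that $D-\bar\delta\le k_*<D$, with $k_*$ as in (7). Then conclusions 1 and 2 below hold for every $\gamma(0)\ge\gamma_*$ in each of these cases:

(a) $t^{p_*}\varepsilon(t)\to0$, and $\psi$ is any phase with $t_0$ sufficiently large and $\dot\psi=1$ on $[t_0+1,\infty)$.

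(b) $\varepsilon$ is any function satisfying Assumption 2, and $\psi$ is a suitable phase, independent of $\gamma(0)$, all of whose derivatives are bounded.

The conclusions are:

1. The solution is global, $|x|<\rho$, $x\to0$, and $k\to D$ from below.
2. $\gamma\to\infty$, and both $u$ and $\dot\alpha_1$ are unbounded.

In case (a), moreover, $D-k(t)\asymp1/t$ for large $t$, and $0<\limsup_{t\to\infty}t^{3/2}|x(t)|<\infty$.

**Proof.** Take the constants of Lemma 3, with $\bar\delta\le\min(D/2,1/(2C_1))$, and put $\delta_*=D-k_*$. Until $t_0$, the plant and the filter are at rest and the estimates only leak. Hence $\delta_0:=D-k(t_0)\in[\delta_*/2,\delta_*]$ for large $t_0$, and (18) holds at $t_0$.

We can arrange that
$$\nu_j:=(j+1)^2\Big(\mu(\tau_j)^2+\int_{\tau_j}^{\tau_{j+1}+1}\varepsilon\Big)\le\frac{\chi\delta_*^2}{4}\quad(j\ge0),\qquad\nu_j\to0. \tag{28}$$
In case (a), $\nu_j\le C(\tau_j\mu(\tau_j))^2$ and $t\mu(t)\to0$, so it suffices to take $t_0$ large. In case (b), let $\psi$ pause long enough at each multiple of $\pi$, using identical smooth ramps. Then (28) holds because $\mu(t)^2+\int_t^\infty\varepsilon\to0$.

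**1)** Apply Lemma 3 repeatedly, obtaining times $t_j$ and deficits $\delta_j=D-k(t_j)$. By (20),
$$c_1\le\frac1{\delta_j}-\frac1{\delta_{j-1}}\le2C_1 .$$
Thus $\delta_j\ge\delta_0/(j+1)$, and (28) supplies (19) for the next application. The induction continues indefinitely and gives
$$\delta_j\asymp1/j,\qquad\max_{[t_{j-1},t_j]}|x|\asymp j^{-3/2}.$$
This proves conclusion 1 and the rates in case (a). It also gives $\mu(\tau_j)/\delta_j\to0$.

**2)** Suppose that $\gamma$ or $u$ is bounded. Use (4) in the first case, and $r=x_2-z$ with Lemma 1 in the second. Either way, there is an $M\ge1$ such that
$$|v(t)-v(t_j)|\le M(t-t_j)+C\varepsilon(t_j)\qquad(t\ge t_j). \tag{29}$$
Let $j$ be large and odd. By (21) and (29), $\dot x\le-\delta_j/3$ on $[t_j,t_j+\delta_j/(2M)]$. On the second half $I_j$ of this interval,
$$x\le\mu(\tau_j)^2-\frac{\delta_j^2}{12M}\le-\mu(\tau_j)^2 .$$
By (11), (21) and (29), both $A$ and $r$ tend to $-D$ on $I_j$ as $j\to\infty$. Hence $\omega\le-D$ there.

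The lengths $|I_j|=\delta_j/(4M)$ have infinite sum over odd $j$. Therefore $\int|\omega|=\infty$, and $\gamma\to\infty$ by (6). Then (17) gives $\dot v\ge\gamma/2-D$ on $I_j$, so the increase of $v$ across $I_j$, divided by $\delta_j$, tends to infinity. This contradicts (29).

Thus $u$ and $\gamma$ are both unbounded, and (6) implies $\gamma\to\infty$. If $\dot\alpha_1$ were bounded, (4) would then give $|\omega|\le\varepsilon$ eventually, and $\gamma$ would be bounded. So $\dot\alpha_1$ is unbounded too. ∎

The disturbance in case (a) is regular, so the two theorems combine as follows.

**Corollary 1.** Let $\varepsilon=\varepsilon_0(1+t)^{-p}$ with $\varepsilon_0>0$ and $p>1$. For any choice of the gains, fast filtering succeeds if and only if
$$p\le2+1/q .$$

**Remark 4.** The exponent has a simple interpretation. A peak that exceeds $k$ by $\delta$ raises $k$ only by order $\delta^2$, so the deficit decays like $1/t$. After the peak, the output returns with speed of order $\delta$. A bounded input needs a distance of order $\delta^2$ to stop it, but the virtual control starts to brake only at distance $\varepsilon\delta^{-1/q}$ from the origin. The two distances match when $\varepsilon\asymp t^{-2-1/q}$.

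### 3.4 A separate obstruction for moving references

For a reference $y_d$, Golestani et al. (2026) replace $x$ by $e=x_1-y_d$ and take $\beta_1=be+k\varphi_1-\dot y_d$. This makes $A$ non-monotone inside the boundary layer.

**Proposition 1.** Consider a plant of any order $n\ge2$ whose first equation is $\dot x_1=x_2+\cos t+2\sin t$, with $y_d=\sin t$. Use this virtual control and the law (6) for $k$. Whatever the rest of the controller is, no solution has $k$ and $\dot x_2$ bounded together with $e\to0$ and $x_2-\alpha_1\to0$.

**Proof.** Suppose otherwise. Then $\dot e=x_2+2\sin t$ is uniformly continuous, so Barbalat's lemma gives $\dot e\to0$. Hence $A=2\sin t+o(1)$ as $t\to\infty$. By (6), $k$ has a limit $k_\infty>0$.

Put $s=w/\varepsilon$. The map $y\mapsto yS(sy)$ is 2-Lipschitz for every $s$, and $N_1\to1$. Therefore
$$A=|\beta|S(s|\beta|)+o(1),\qquad\beta:=k_\infty S(s)-\cos t .$$
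Consider $[2\pi j-\pi/3,\,2\pi j+\pi/3]$ for large $j$. On this interval, $\cos t\ge1/2$ and $\sin t$ increases. At the left end, $s<0$. At the right end, $s>0$ and $|\beta|>1$, which forces $\beta>0$.

By continuity, there is a time $t'$ with $k_\infty S(s)=1/4$, where $\beta\le-1/4$, and a later time $t''$ with $\beta=0$. Since $s(t')\ge1/(4k_\infty)$,
$$A(t')\ge\tfrac14S\big(1/(16k_\infty)\big)-o(1),\qquad A(t'')=o(1).$$
This contradicts $A=2\sin t+o(1)$ and $\sin t'\le\sin t''$. ∎

**Remark 5.** This obstruction disappears if $-\dot y_d$ is omitted from $\beta_1$. For $n=2$, $g_1=1$ and $f=0$, the tracking error then obeys (1) with $\theta-\dot y_d$ in place of $\theta$. The threshold of Corollary 1 remains.

## 4. Illustrative examples

The following examples are consequences of the theorems, not numerical experiments.

**Example 1.** For the square-root smoothing ($q=2$) and large $\gamma(0)$, the results are as follows.

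| $\varepsilon(t)$ | Setting | Input | Output |
|---|---|---|---|
| $(1+t)^{-p}$, $1<p\le5/2$ | Theorem 1 | bounded | $O(t^{-3p/5})$ |
| $(1+t)^{-p}$, $p>5/2$ | Theorem 2(a) | unbounded | peaks of order $t^{-3/2}$ |
| $e^{-\Lambda t}$ | Theorem 2(a) | unbounded | peaks of order $t^{-3/2}$ |

The last row includes the functions $e^{-0.1t}$ and $e^{-0.3t}$ used by Golestani et al. (2026), although our plant differs from the ones they simulate. The critical choice $(1+t)^{-5/2}$ already guarantees the rate $t^{-3/2}$, and none of the faster choices improves this rate in the worst case.

**Example 2.** For the rational smoothing $S(s)=s/(1+|s|)$, we have $q=1$, and the critical exponent is $3$. With $\varepsilon=(1+t)^{-3}$, fast filtering therefore succeeds for the rational smoothing and fails for the square-root smoothing.

## 5. Conclusion

For the adaptive DSC law studied here, integrability of $\varepsilon$ does not ensure a bounded input. For the second-order plants (1) with regular disturbances and power-law $\varepsilon$, fast filtering succeeds exactly up to the exponent $2+1/q$. If the peaks of the disturbance may be arbitrarily far apart, no $\varepsilon$ satisfying Assumption 2 suffices. The cause is that the bound estimate can converge to the disturbance amplitude from below and never acquire a margin.

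Both theorems assume a large initial filter gain. Whether Theorem 1 holds for every $\gamma(0)>0$, and what replaces the threshold at higher orders, remain open.
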